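\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\St}{\mathcal S}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dg}{diag}
\DeclareMathOperator{\vol}{vol}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\allowdisplaybreaks

\begin{document}

\title{\bf Limit theorems for random points in polytopes with few facets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
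\small
Let $X$ be uniformly distributed in an arbitrary isotropic polytope in $\R^n$ with $n+m$ facets. We prove that $\|X\|_2-\sqrt n$ is within total variation distance $C\sqrt{m/n}$ of a standard Gaussian. The condition $m=o(n)$ is sharp: for every $\varepsilon>0$, non-Gaussian limits occur with at most $(1+\varepsilon)n$ facets. For $m=o(n)$ and $1\le q<\infty$, the $\ell_q$-norm of the whitened vector of facet slacks satisfies a central limit theorem with the same variance as for the simplex. For $m=o(n/\log^2n)$, the largest normalized slack obeys the Gumbel law and the moderate and large deviations principles of the simplex. This condition is sharp for the Gumbel law with the centering of the simplex.
\end{abstract}

\section{Introduction and main results}

A random point in a high-dimensional convex body shares many features with a vector of independent random variables. Let $X$ be uniform in a convex body $K\subset\R^n$ which is \emph{isotropic}, meaning that $\E X=0$ and $\Cov X=I$. Most linear functionals of $X$ are then almost Gaussian \cite{K07}, and the Euclidean norm $|X|$ stays within a bounded distance of $\sqrt n$ in mean square \cite{KL}. Chen and Klartag \cite{CK} recently showed that the regular simplex maximizes $\Var|X|^2$.

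Limit theorems for norms, in contrast, have been proved mainly for special bodies whose uniform distribution is an explicit function of independent random variables, such as $\ell_p^n$-balls \cite{KPT}. For the regular simplex, Baci, Kabluchko, Prochno, Sonnleitner and Th\"ale \cite{BKPST} obtained a Berry--Esseen bound for the $\ell_q$-norms with $q<\infty$. For $q=\infty$ they found a Gumbel limit together with moderate and large deviations. Their proofs rest on normalized exponential variables and on the classical theory of spacings \cite{DK,Py}.

Every polytope in $\R^n$ with $n+m$ facets is an affine copy of a section of codimension $m-1$ of a simplex. One may therefore ask how many facets can be added before these theorems break down. The heuristic that the slacks of the facet inequalities resemble independent exponential variables underlies the volume estimates of Barvinok and Hartigan \cite{BH} and Barvinok and Rudelson \cite{BR}. Chatterjee, Diaconis and Sly \cite{CDS} confirmed it for marginals of the Birkhoff polytope. The closest general result known to us is due to Gamboa and Venker \cite{GV}. They treat linear statistics and finite-dimensional marginals for fixed $m$, under a non-degeneracy condition on the constraints.

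We show that a bound on the number of facets suffices, and we determine the exact range of $m$ for the Gaussian and the Gumbel limit of the simplex. No symmetry or non-degeneracy is assumed. Our first main result is a Berry--Esseen theorem.

\begin{thmalpha}\label{A}
There is an absolute constant $C$ with the following property. If $X$ is uniform in an isotropic polytope in $\R^n$ with $n+m$ facets, then
\[
d_{\mathrm{TV}}\bigl(|X|-\sqrt n,\ \mathcal N(0,1)\bigr)\le C\sqrt{\frac mn}
\qquad\text{and}\qquad \Var|X|^2\ge 4n-Cm .
\]
\end{thmalpha}

By \cite{CK}, every isotropic convex body satisfies $\Var|X|^2\le4n$. Thus all polytopes with $n+o(n)$ facets are asymptotically extremal for the thin-shell inequality.

To treat other norms we need coordinates. Let $K\subset\R^n$ be a polytope with non-empty interior, barycenter $0$ and $N=n+m$ facets. Write
\[
K=\{x\in\R^n:\ y_j(x)\ge0,\ j=1,\dots,N\},\qquad y_j(x)=1+\ip{a_j}{x}.
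\]
We call $y=(y_j(X))_{j\le N}$ the \emph{slack vector}. Its $j$th entry is the distance of $X$ from the $j$th facet hyperplane, divided by the mean of that distance. Put $\Sigma=\Cov y$ and $\one=(1,\dots,1)$. The \emph{whitened slack vector} is $\Sigma^{-1/2}(y-\one)$, with the inverse taken on the range of $\Sigma$. Both vectors are unchanged by invertible linear maps of $K$. For a simplex, $y-\one$ and its whitened version are constant multiples of the vector studied in \cite{BKPST}.

In the asymptotic statements we consider a sequence of such polytopes with $n\to\infty$ and suppress the index. Let $E$ be a standard exponential variable and set
\[
\mu_q=\E|E-1|^q,\qquad \sigma_q^2=\frac{\Var|E-1|^q-\Cov(E,|E-1|^q)^2}{q^2\mu_q^2}.
\]
This is the limiting variance for the simplex.

\begin{thmalpha}\label{B}
Let $m=o(n)$ and $1\le q<\infty$, and let $Z$ be the whitened slack vector. Then
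\[
\sqrt n\left(\frac{\|Z\|_q}{(\E\|Z\|_q^q)^{1/q}}-1\right)\xrightarrow{d}\mathcal N(0,\sigma_q^2)
\qquad\text{and}\qquad \frac1n\,\E\|Z\|_q^q\to\mu_q .
\]
If in addition $\|\Sigma\|_{\op}$ stays bounded, the same holds for $Z=y-\one$.
\end{thmalpha}

For example, the polytope of non-negative $d_1\times d_2$ matrices with prescribed positive row and column sums has $n=(d_1-1)(d_2-1)$ and $m\le d_1+d_2-1$. So $m=o(n)$ whenever $\min(d_1,d_2)\to\infty$, whatever the margins are.

For $q=\infty$ no whitening is needed, and we obtain a non-central limit theorem.

\begin{thmalpha}\label{C}
Let $m=o(n/\log^2n)$. For each $s\in\R$, the number of indices $j$ with $y_j>\log n+s$ converges in distribution to a Poisson variable with mean $e^{-s}$. In particular,
\[
\Pro\bigl[\|y-\one\|_\infty-(\log n-1)\le s\bigr]\to\exp(-e^{-s}).
\]
\end{thmalpha}

The next result covers moderate deviations ($s_n=o(\log n)$) and large deviations ($s_n=\log n$).

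\begin{thmalpha}\label{D}
Let $m=o(n/\log^2n)$, and let $s_n\to\infty$ with $s_n=O(\log n)$. Then $(\|y-\one\|_\infty-\log n)/s_n$ satisfies a large deviations principle with speed $s_n$ and rate function
\[
\mathbb I(z)=\begin{cases}z&:z\ge0,\\ +\infty&:z<0.\end{cases}
\]
\end{thmalpha}

Finally, the ranges of $m$ for the Gaussian limit in Theorem \ref{A} and for Theorem \ref{C} cannot be enlarged.

\begin{thmalpha}\label{Esharp}
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there are isotropic polytopes with $n\to\infty$ and $m\le\varepsilon n$ for which $|X|-\sqrt n$ converges to a non-degenerate, non-Gaussian law.
\item[(ii)] For every $c>0$ there are polytopes with $n\to\infty$ and $m\sim cn/\log^2n$ for which $\|y-\one\|_\infty-(\log n-1)$ does not converge to the standard Gumbel law.
\end{itemize}
\end{thmalpha}

Our proofs replace independence by integration by parts along vector fields tangent to all facets. These fields come from the Hessian of the logarithmic barrier, whose calculus is familiar from interior point methods and sampling \cite{KN,LV,V}. The main new estimate, Proposition \ref{key}, says that their divergences reproduce the Stein identity of $N$ independent exponential variables with total squared error $O(m)$. We then apply the methods of Stein and Chen \cite{BHJ,CGS}. The total variation bound in Theorem \ref{A} uses the inequality of \cite{CK}. Theorem \ref{B} also uses the recent solution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture. Theorems \ref{C} and \ref{D} use neither.

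Section \ref{prelim} fixes notation and collects known inequalities. Section \ref{proofs} contains the proofs of Theorems \ref{A}--\ref{D}, and Section \ref{sharp} that of Theorem \ref{Esharp}.

\section{Preliminaries}\label{prelim}

\subsection{General notation}

We write $|\cdot|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_{\HS}$ for the Euclidean, operator and Hilbert--Schmidt norms. Products of vectors in $\R^N$, and scalar functions applied to such vectors, are understood coordinatewise. Functions on $K$ are evaluated at $X$ inside expectations. The constant $C$ may change from line to line and is absolute unless stated otherwise.

From now on $K$ is isotropic, which is no loss of generality. Let $A$ be the $N\times n$ matrix with rows $a_j$. It has rank $n$, and $y=\one+AX$, $\Sigma=AA^T$. We write its polar decomposition as
\[
A=UW,\qquad W=(A^TA)^{1/2},\qquad U^TU=I .
\]
The whitened slack vector is then $UX$.

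For a smooth function $g$ put $\St g(t)=(t-1)g(t)-tg'(t)$. For polynomials $f,g$ we have
\begin{equation}\label{exp}
\E[\St g(E)f(E)]=\E[Eg(E)f'(E)].
\end{equation}
As $\St$ raises degrees by one, it maps the polynomials bijectively onto the polynomials $\psi$ with $\E\psi(E)=0$.

\subsection{Inequalities for convex bodies}

\begin{lemma}\label{known}
Let $X$ be uniform in an isotropic convex body $K\subset\R^n$.
\begin{itemize}
\item[(a)] {\rm\cite[Corollary 1.3]{CK}} $\Var|X|^2\le 4n(n+1)^2/((n+3)(n+4))\le4n$.
\item[(b)] {\rm\cite[Theorem 1.1]{BKL}, see also \cite{BK,Mi,SZ}} $\Var f\le C\,\E|\nabla f|^2$ for all $f\in H^1(K)$.
\item[(c)] {\rm\cite{Bo}} If $f$ is a polynomial of degree at most $d$ and $2\le r<\infty$, then $(\E|f|^r)^{1/r}\le C_{d,r}(\E f^2)^{1/2}$.
\item[(d)] {\rm\cite[Sections 3.1 and 3.2]{Gr}} For $F\in L^2(K)$, the weak solution of $-\Delta u=F-\E F$ with Neumann boundary condition lies in $H^2(K)$, and $\E\|\nabla^2u\|_{\HS}^2\le\Var F$.
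\end{itemize}
\end{lemma}

Parts (b)--(d) are needed only for Theorem \ref{B}. The next lemma collects classical facts about a single slack.

\begin{lemma}\label{marg}
There is a vector $p\in(0,1]^N$ with $A^Tp=0$ and $\sum_j(1-p_j)=m$ such that
\[
\Pro[y_j>t]\le\min\{e^{-p_jt},e^{1-t}\},\qquad t\ge0 .
\]
Moreover, $\E y_j^r\le r!$ for all $r\in\mathbb N$. In particular, $|a_j|^2=\Var y_j\le1$.
\end{lemma}

\begin{proof}
Let $F_j$ be the $j$th facet. The density of $y_j$ at $0$ is $p_j=\vol_{n-1}(F_j)/(|a_j|\vol_n(K))$. The divergence theorem, applied to constant fields and to $x\mapsto x$, gives $\sum p_ja_j=0$ and $\sum p_j=n$. The function $\log\Pro[y_j>t]$ is concave with right derivative $-p_j$ at $0$. Hence $\Pro[y_j>t]\le e^{-p_jt}$, and integration gives $p_j\le1$.

By the same concavity, $\Pro[y_j>t]-e^{-t}$ is first non-negative and then non-positive. Its integral vanishes, so $\E\varphi(y_j)\le\E\varphi(E)$ for convex $\varphi$. Take $\varphi(s)=s^r$ and, for $t\ge1$, $\varphi(s)=(s-t+1)_+$.
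\end{proof}

\section{The proofs}\label{proofs}

\subsection{An approximate Stein identity}\label{stein}

Fix a subspace $L\subset\R^n$ and put $k=N-\dim L$. Except in the proof of Theorem \ref{B} we take $L=\R^n$, so that $k=m$. At an interior point of $K$ define
\[
Y=\dg(y),\qquad B=Y^{-1}A|_L,\qquad H=(B^TB)^{-1},\qquad B^+=HB^T .
\]
Then $P=BB^+$ is the orthogonal projection onto the range of $B$, and $Q=I-P$ has rank $k$. Note that
\begin{equation}\label{AB}
AB^+=YP,
\end{equation}
so $B^+$ is bounded on the interior of $K$. Let $\pi,\tau\in[0,1]^N$ be the diagonals of $P$ and $Q$. Thus $\pi+\tau=\one$ and $|\tau|^2\le\sum\tau_j=k$.

For $v\in L$ and $\eta=Bv$ we have $\partial_vB=-\dg(\eta)B$. It follows that
\begin{equation}\label{der}
\begin{aligned}
\partial_vH&=2B^+\dg(\eta)(B^+)^T, &\qquad \partial_vB^+&=B^+\dg(\eta)(I-2Q),\\
\partial_vQ&=Q\dg(\eta)P+P\dg(\eta)Q, & \partial_v\tau&=2J\eta,
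\end{aligned}
\end{equation}
where $J_{jl}=P_{jl}Q_{jl}$. Since $\sum_{l\ne j}Q_{jl}^2=\pi_j\tau_j$,
\begin{equation}\label{J}
\sum_l|J_{jl}|=2\pi_j\tau_j,\qquad \|J\|_{\HS}^2\le\sum_j4\pi_j^2\tau_j^2\le k .
\end{equation}

We call a smooth field $\xi:\operatorname{int}K\to L$ \emph{admissible with matrix} $M$ if $B\xi$ is bounded, $M$ is a bounded field of symmetric $N\times N$ matrices, and $\partial_v\xi=B^+MBv$ for all $v\in L$.

\begin{lemma}\label{ibp}
If $\xi$ is admissible with matrix $M$, then
\[
\dv\xi=\tr(PM),\qquad -\E[f\dv\xi]=\E\,\partial_\xi f,\qquad \E(\dv\xi)^2\le\E\|M\|_{\HS}^2 .
\]
Here $f$ is either in $H^1(K)$, or locally Lipschitz in the interior with $f$ and $\partial_\xi f$ bounded.
\end{lemma}

\begin{proof}
As $\xi$ takes values in $L$, the traces of $\nabla\xi$ and $(\nabla\xi)^2$ can be computed on $L$. They equal $\tr(PM)$ and $\|PMP\|_{\HS}^2$.

Let $\Xi$ be a locally Lipschitz field with values in $L$ such that $B\Xi$ and $\dv\Xi$ are bounded. On the $j$th facet of $(1-\delta)K$ we have $\ip{a_j}{\Xi}=\delta(B\Xi)_j$. Letting $\delta\to0$ in the divergence theorem gives $\E\dv\Xi=0$. The choice $\Xi=f\xi$ proves the second formula, which extends to $H^1(K)$ by density. For the third take $\Xi=\xi\dv\xi-\partial_\xi\xi$, whose divergence is $(\dv\xi)^2-\tr(\nabla\xi)^2$.
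\end{proof}

By \eqref{der}, for every smooth $g:\R\to\R$ the field $B^+g(y)$ is admissible with matrix
\begin{equation}\label{Mg}
\dg\bigl(yg'(y)+g(y)-2Qg(y)\bigr).
\end{equation}
Likewise $\xi_j=B^+e_j$ is admissible with matrix $\dg((I-2Q)e_j)$. Therefore $-\dv\xi_j=R_j$, where
\[
R=(2Q-I)\pi .
\]
Write $D_j$ for the derivative along $\xi_j$. By \eqref{AB}, \eqref{der} and \eqref{J},
\begin{equation}\label{Dj}
\E[R_jf]=\E D_jf,\qquad D_jy_j=\pi_jy_j,\qquad |D_j\tau_j|\le4\pi_j\tau_j .
\end{equation}
For independent exponential variables, the first identity holds with $y_j\,\partial/\partial y_j$ in place of $D_j$ and $y_j-1$ in place of $R_j$. We therefore study the error
\[
\rho=y-\one-R .
\]

\begin{proposition}\label{key}
We have
\[
\E|\rho|^2+\sum_j(1-\Var y_j)+\E\sum_j\tau_j(y_j+y_j^2)\le Ck .
\]
\end{proposition}

\begin{proof}
Put $e=\E|\rho|^2$ and $m_i=\E\sum_j\tau_jy_j^i$. Since $2Q-I$ is a reflection, $|R|^2=|\pi|^2\le N$. By \eqref{Dj}, $\E\ip{R}{y-\one}=\E\ip{\pi}{y}=N-m_1$. Expanding $e$, we get
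\[
e+\sum_j(1-\Var y_j)\le2m_1 ,
\]
and all terms on the left are non-negative by Lemma \ref{marg}. Next insert $y_j=1+R_j+\rho_j$ and use \eqref{Dj} with $f=\tau_j$ and $f=\tau_jy_j$. Together with the Cauchy--Schwarz inequality this gives
\[
m_1\le5k+\sqrt{ek},\qquad m_2\le6m_1+\sqrt{em_2}.
\]
Thus $e\le10k+2\sqrt{ek}$, whence $e\le19k$. The other bounds follow.
\end{proof}

For smooth $g$, applying \eqref{Dj} to $g(y_j)f$ yields the identity
\begin{equation}\label{approx}
\E[\St g(y_j)f]=\E[g(y_j)D_jf]+\E\bigl[\bigl(\rho_jg(y_j)-\tau_jy_jg'(y_j)\bigr)f\bigr].
\end{equation}

\begin{cor}\label{lln}
For every polynomial $\psi$,
\[
\sum_j\bigl(\E\psi(y_j)-\E\psi(E)\bigr)^2\le C_\psi m,\qquad
\E\Bigl|\sum_j\psi(y_j)-N\E\psi(E)\Bigr|\le C_\psi\sqrt{mN}.
\]
If $m=o(n)$, then $N^{-1}\sum_j\E\psi(y_j)\to\E\psi(E)$ for every function $\psi$ of polynomial growth with finitely many discontinuities.
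\end{cor}

\begin{proof}
Take $L=\R^n$ and write $\psi-\E\psi(E)=\St g$ with a polynomial $g$. The first bound follows from \eqref{approx} with $f=1$, Proposition \ref{key} and Lemma \ref{marg}. For the second, note that
\[
\sum_j\St g(y_j)=-\dv\bigl(B^+g(y)\bigr)+\ip{\rho}{g(y)}-\ip{\tau}{yg'(y)}.
\]
By Lemma \ref{ibp} and \eqref{Mg}, the divergence has second moment at most $C_\psi N$. The other two terms have $L^1$-norm at most $C_\psi\sqrt{mN}$. The last assertion follows by the method of moments and uniform integrability.
\end{proof}

\subsection{Proof of the Berry--Esseen bound}

Let $L=\R^n$. We may assume $m\le n$, since Theorem \ref{A} is trivial otherwise. Put
\[
F=|X|^2-n,\qquad b=-2B^+\pi,\qquad T=-\dv b .
\]
We show that $T$ is close to $F$ and that $\partial_bF$ is almost constant.

\begin{lemma}\label{close}
We have $\E T^2\le4n+Cm$ and
\[
\E(F-T)^2+4\,\E\|B^+-A^TY\|_{\HS}^2+\bigl(4n-\Var|X|^2\bigr)\le Cm .
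\]
Moreover, $\E|b|^2+\E|Ab|^2\le Cn$.
\end{lemma}

\begin{proof}
By \eqref{der}, $b$ is admissible with matrix $2\dg(R)+4J$. Hence
\[
\E T^2\le4\,\E\Bigl[|R|^2+4\sum_jR_j\pi_j\tau_j+4\|J\|_{\HS}^2\Bigr]\le4n+Cm .
\]
Here we used $|R|^2=|\pi|^2\le n$, the bound $R_j\le y_j+|\rho_j|$, Proposition \ref{key} and \eqref{J}.

For fixed $\theta\in\R^n$, \eqref{der} also shows that $H\theta$ is admissible with matrix $2\dg((B^+)^T\theta)$. Its divergence is $2\ip{\pi}{(B^+)^T\theta}=-\ip b\theta$. Since $H=B^+(B^+)^T$, Lemma \ref{ibp} gives
\begin{equation}\label{bH}
\E[\ip b\theta\ip X\theta]=\E\ip{H\theta}{\theta},\qquad \E\ip b\theta^2\le4\,\E\ip{H\theta}\theta .
\end{equation}
Consequently $\E[TF]=2\,\E\ip bX=2\,\E\|B^+\|_{\HS}^2$. By \eqref{AB} and $|a_j|\le1$,
\[
\|B^+\|_{\HS}^2-\|B^+-A^TY\|_{\HS}^2=2\sum_j\pi_jy_j^2-\sum_j|a_j|^2y_j^2\ge\sum_jy_j^2-2\sum_j\tau_jy_j^2 .
\]
By Proposition \ref{key}, the right side has mean at least $2N-Cm$. Inserting these estimates into $\E(F-T)^2=\Var|X|^2+\E T^2-2\,\E[TF]$ proves the second assertion.

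Finally, \eqref{bH} and Lemma \ref{known}(a) give $\E|b|^2\le4\,\E\tr H=2\,\E[TF]\le Cn$. Similarly, $\E|Ab|^2\le4\,\E\tr(AHA^T)=4\,\E\|YP\|_{\HS}^2\le8N$.
\end{proof}

The variance bound in Theorem \ref{A} follows at once. By Lemma \ref{known}(a), all three terms in the displayed inequality of Lemma \ref{close} are non-negative, so each is at most $Cm$. We deduce that the facet normals are close to a tight frame.

\begin{lemma}\label{frame}
We have $\|A-U\|_{\HS}^2=\|W-I\|_{\HS}^2\le Cm$.
\end{lemma}

\begin{proof}
By \eqref{AB}, $(\Sigma-I)Y=A(A^TY-B^+)-YQ$. Multiply from the left by $(I+\Sigma)^{-1/2}$ and take expectations. We have $\E Y=I$, $\|(I+\Sigma)^{-1/2}A\|_{\op}\le1$ and $\|YQ\|_{\HS}^2=\sum\tau_jy_j^2$. Hence
\[
\|(I+\Sigma)^{-1/2}(\Sigma-I)\|_{\HS}^2\le Cm .
\]
Now apply $(s-1)^2\le(s^2-1)^2/(1+s^2)$ to the eigenvalues $s$ of $W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
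We have $Ab=-2YP\pi=Y(R-\pi)$ and $R-\pi=y-2\cdot\one+\tau-\rho$. Therefore
\begin{align*}
\ip bX&=\ip{Ab}{AX}+\ip{(I+W)b}{(I-W)X}\\
&=\sum_jy_j(y_j-1)(y_j-2)+\ip{\tau-\rho}{y(y-\one)}+\ip{(I+W)b}{(I-W)X}.
\end{align*}
The last two terms have $L^1$-norm at most $C\sqrt{mn}$ by Proposition \ref{key} and Lemmas \ref{close} and \ref{frame}; note that $|Wb|=|Ab|$. Since $\E[E(E-1)(E-2)]=2$, Corollary \ref{lln} gives
\[
\E\Bigl|\frac{\ip bX}{2n}-1\Bigr|\le C\sqrt{\frac mn}.
\]

Put $S=F/(2\sqrt n)$ and let $\gamma$ be the standard Gaussian measure. For a Borel set $\Lambda\subset\R$, Stein's equation $f'(s)-sf(s)=1_\Lambda(s)-\gamma(\Lambda)$ has a Lipschitz solution with $\|f\|_\infty,\|f'\|_\infty\le2$, see \cite[Lemma 2.4]{CGS}. The variable $S$ has a density, and Lemma \ref{ibp} gives $\E[Tf(S)]=n^{-1/2}\E[f'(S)\ip bX]$. Thus
\[
|\Pro[S\in\Lambda]-\gamma(\Lambda)|\le2\,\E\Bigl|\frac{\ip bX}{2n}-1\Bigr|+\frac{\E|F-T|}{\sqrt n}\le C\sqrt{\frac mn}.
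\]
Finally, $S=h(|X|-\sqrt n)$ with $h(u)=u+u^2/(2\sqrt n)$. On $[-\sqrt n,\infty)$ the function $h$ is increasing and $|h(u)|\ge|u|/2$. A change of variables therefore gives $|\gamma(h(\Lambda))-\gamma(\Lambda)|\le C/\sqrt n$ for all Borel sets $\Lambda\subset[-\sqrt n,\infty)$. Since also $\gamma((-\infty,-\sqrt n))\le C/\sqrt n$, the proof is complete.
\end{proof}

\subsection{Proof of the CLT for $\ell_q$-norms}

Assume $m=o(n)$. We now let $L$ be the span of the eigenvectors of $W$ with eigenvalues at least $1/2$, and use the objects of Section \ref{stein} for this subspace. By Lemma \ref{frame}, $k\le Cm$. Let $\Pi$ be the orthogonal projection onto $L$ and let $G=UW^{-1}\Pi U^T$, a symmetric matrix. Then $GAv=Uv$ for $v\in L$. By \eqref{AB} and Lemma \ref{frame},
\begin{equation}\label{G}
UB^+=GYP,\qquad \|G\|_{\op}\le2,\qquad \|G-I\|_{\HS}^2\le Cm .
\end{equation}
Since $UB^+-Y=(G-I)Y-GYQ$, Proposition \ref{key} yields
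\begin{equation}\label{UB}
\E\|UB^+-Y\|_{\HS}^2\le Cm .
\end{equation}

\begin{lemma}\label{Qg}
If $g$ is a polynomial with $\E[Eg(E)]=0$, then $\E|Qg(y)|^2=o(n)$.
\end{lemma}

\begin{proof}
A function $f\in L^2(e^{-t}dt)$ orthogonal to all $\St\ell-\ell$ with $\ell\in C_c^\infty(0,\infty)$ solves $tf'=f$ in the sense of distributions. Hence it is a multiple of $t$. So $g$ is an $L^2$-limit of functions $\St\ell-\ell$. By Corollary \ref{lln} and $\|Q\|_{\op}\le1$, it suffices to prove the assertion for $g=\St\ell-\ell$ with a fixed $\ell$.

Put $r=Qg(y)$, so that $|r|\le C_\ell\sqrt N$. By \eqref{approx} and Proposition \ref{key},
\[
\E|r|^2=\E\ip{g(y)}r\le\E\sum_j\ell(y_j)(D_jr_j-r_j)+C_\ell\sqrt{kN}.
\]
By \eqref{der}, $\partial_vr=\bigl(Q\dg(yg'(y)+g(y)-r)+P\dg(r)\bigr)Bv$ for $v\in L$. As $B\xi_j=Pe_j$, the number $D_jr_j-r_j$ is the $j$th diagonal entry of
\[
Q\dg\bigl(yg'(y)+g(y)-2r\bigr)P-\dg(r)Q .
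\]
Since $\|Q\|_{\HS}=\sqrt k$, the sum above is at most $C_\ell\sqrt{kN}=o(n)$.
\end{proof}

Let $V=U$ or, if $\|\Sigma\|_{\op}$ is bounded, $V=A$. Put $\tilde y=\one+VX$. For a function $\varphi$ define
\[
\sigma(\varphi)^2=\Var\varphi(E)-\Cov(E,\varphi(E))^2 .
\]
In the rest of this subsection, constants may depend on $\sup_n\|V\|_{\op}$ and on the fixed functions involved.

\begin{proposition}\label{poly}
Let $\varphi$ be a polynomial and $F=\sum_j\varphi(\tilde y_j)$. Then $(F-\E F)/\sqrt n$ converges in distribution to $\mathcal N(0,\sigma(\varphi)^2)$.
\end{proposition}

\begin{proof}
Write $\sigma=\sigma(\varphi)$ and $\psi=\varphi'-\E\varphi'(E)$. Define polynomials $g,h,w$ by
\[
\St g(t)=\varphi(t)-\E\varphi(E)-\Cov(E,\varphi(E))(t-1),\qquad \St h=\psi,\qquad w(t)=tg(t).
\]
Note that $\St g=w-w'$, $w(0)=0$ and $\E(\St g(E))^2=\sigma^2$. From \eqref{exp} and integration by parts we get
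\begin{equation}\label{w}
\E w(E)=0,\qquad \E[w(E)\psi(E)]=\E w'(E)^2=\sigma^2 .
\end{equation}
The polynomials $th(t)$ and $w'(t)$ both solve $f-f'=\varphi'+\mathrm{const}$. Hence $th(t)=w'(t)+c_0$ for a constant $c_0$.

\emph{Step 1: the gradient of $F$.} For random vectors write $\alpha\approx\beta$ if $\E|\alpha-\beta|^2\le Cm$. The rows of $V$ have length at most one. By Lemmas \ref{frame} and \ref{known}(c),
\begin{equation}\label{tilde}
f(\tilde y)\approx f(y)\qquad\text{for every polynomial }f .
\end{equation}
With Corollary \ref{lln} this gives $|\E\psi(\tilde y)|^2\le Cm$. Lemma \ref{known}(b) gives $\Var\ip\theta{\psi(\tilde y)}\le C|\theta|^2$ for all $\theta\in\R^N$. Consequently, for deterministic matrices $M$,
\begin{equation}\label{small}
M\psi(y)\approx0\qquad\text{whenever}\quad\|M\|_{\op}\le C,\quad\|M\|_{\HS}^2\le Cm .
\end{equation}
By Lemma \ref{marg}, $|V^T\one|^2=|V^T(\one-p)|^2\le Cm$. It follows that
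\begin{equation}\label{grad}
\nabla F=V^T\varphi'(\tilde y)\approx V^T\psi(y)\approx U^T\psi(y).
\end{equation}

\emph{Step 2: $\Var F\le\sigma^2n+o(n)$.} We use the Neumann problem, as Klartag did in \cite{K09}. Put $s^2=\Var F$ and take $u$ from Lemma \ref{known}(d). Let $f=U\nabla u$ and $\Theta=U(\nabla^2u)U^T$. Parts (b) and (d) of that lemma give
\[
\E|f|^2\le Cs^2,\qquad \E\|\Theta\|_{\HS}^2\le s^2,\qquad \E\tr\Theta=\E\Delta u=0 .
\]
Fix $\varepsilon>0$. Multiplying $h$ by a cutoff, we obtain a smooth compactly supported $h_\varepsilon$ such that $\St h_\varepsilon-\psi$ and $t(h_\varepsilon-h)$ have norm at most $\varepsilon$ in $L^2(e^{-t}dt)$. By \eqref{grad}, Corollary \ref{lln}, \eqref{approx} and Proposition \ref{key},
\[
s^2=\E\ip{\nabla F}{\nabla u}\le\E\sum_jh_\varepsilon(y_j)D_jf_j+(C\varepsilon+o(1))s\sqrt n ,
\]
with $C$ independent of $\varepsilon$. Now $D_jf_j=(\Theta UB^+)_{jj}$. By \eqref{UB}, we may replace this by $\Theta_{jj}y_j$ at a cost of $o(1)s\sqrt n$. Since $\E\tr\Theta=0$,
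\[
\E\sum_jy_jh_\varepsilon(y_j)\Theta_{jj}=\E\sum_j\bigl(y_jh_\varepsilon(y_j)-c_0\bigr)\Theta_{jj}\le(\sigma+\varepsilon+o(1))s\sqrt n ,
\]
by the Cauchy--Schwarz inequality, Corollary \ref{lln} and \eqref{w}. Let $n\to\infty$ and then $\varepsilon\to0$.

\emph{Step 3: a matching divergence.} Put $\xi=B^+g(y)$, $T=-\dv\xi$ and $r=Qg(y)$. By \eqref{w} and Lemma \ref{Qg}, $\E|r|^2=o(n)$. Lemma \ref{ibp} and \eqref{Mg} give
\[
\E T^2\le\E|w'(y)-2r|^2=\sigma^2n+o(n).
\]
Let $z=GU\nabla F$. By \eqref{G}, \eqref{grad} and \eqref{small}, we have $z\approx G\psi(y)\approx\psi(y)$ and
\[
\partial_\xi F=\ip{U\xi}{U\nabla F}=\ip{w(y)}z-\ip r{Yz}.
\]
The entries of $z$ are polynomials of bounded degree, so $\E|Yz|^2\le C\,\E|z|^2\le Cn$ by Lemma \ref{known}(c). Corollary \ref{lln}, applied to $w\psi$, now shows that
\[
\E|\partial_\xi F-\sigma^2n|=o(n).
\]
Since $\E T=0$ and $\E[TF]=\E\,\partial_\xi F$, Step 2 yields $\E(F-\E F-T)^2=o(n)$. Hence $S=(F-\E F)/\sqrt n$ has bounded variance and satisfies, for each $\theta\in\R$,
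\[
\E[Se^{i\theta S}]=\frac{i\theta}{n}\E[e^{i\theta S}\partial_\xi F]+o(1)=i\theta\sigma^2\,\E e^{i\theta S}+o(1).
\]
So every subsequential limit has characteristic function $e^{-\sigma^2\theta^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
Let $\varphi(t)=|t-1|^q$, so that $F=\sum_j\varphi(\tilde y_j)=\|Z\|_q^q$. By \eqref{tilde} and the method of moments, the last assertion of Corollary \ref{lln} also holds for $\tilde y$. In particular, $\E F/n\to\mu_q$.

Given $\varepsilon>0$, choose a polynomial $\varphi_\varepsilon$ with $\E(\varphi'-\varphi_\varepsilon')^2(E)\le\varepsilon^2$. Lemma \ref{known}(b) gives
\[
\limsup_{n\to\infty}\frac1n\Var\sum_j(\varphi-\varphi_\varepsilon)(\tilde y_j)\le C\varepsilon^2,
\]
with $C$ independent of $\varepsilon$. The Poincar\'e inequality for $E$ gives $|\sigma(\varphi)-\sigma(\varphi_\varepsilon)|\le2\varepsilon$. Thus Proposition \ref{poly} extends to $\varphi$. The delta method, applied to $(F/\E F)^{1/q}$, completes the proof.
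\end{proof}

\subsection{Proof of the non-central limit theorem}

We return to $L=\R^n$. To compare a typical point with one that has a large $j$th slack, we move it in the direction
\[
\zeta_j=\frac{\xi_j}{\pi_jy_j}.
\]
For $t>0$ let $\Phi_j(x)=x+t\zeta_j(x)$. By \eqref{AB},
\begin{equation}\label{move}
y_j\circ\Phi_j=y_j+t,\qquad y_l\circ\Phi_j=y_l\Bigl(1-\frac{tQ_{lj}}{\pi_jy_j}\Bigr)\quad(l\ne j).
\end{equation}
Put $\kappa_j=\sum_{l\ne j}Q_{lj}^2/(\pi_jy_j)^2=\tau_j/(\pi_jy_j^2)$.

\begin{lemma}\label{map}
Let $0<\varepsilon\le1/20$, and let $\Omega_j$ be the set of interior points where $t\sqrt{\kappa_j}<\varepsilon$ and $t|\dv\zeta_j+1|<\varepsilon$. Then $\Phi_j$ maps $\Omega_j$ injectively into $K\cap\{y_j>t\}$, with Jacobian at least $e^{-t-2\varepsilon}$.
\end{lemma}

\begin{proof}
The assertion on the image follows from \eqref{move}. Let $B_0$ be $B$ with its $j$th row deleted. It is injective because $A^Tp=0$ and $p_j>0$, so $|v|_x=|B_0(x)v|$ is a Euclidean norm.

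The vector $\zeta=\zeta_j$ is the multiple of $Ha_j$ with $\ip{a_j}\zeta=1$. It therefore minimizes $|Bv|$, and hence $|v|_x$, subject to $\ip{a_j}v=1$. Put $\eta=B_0\zeta$. Then $|\eta|^2=\kappa_j$, and $\ip{B_0\zeta}{B_0v'}=0$ for all $v'\in a_j^\perp$. Differentiate this relation in a direction $v$. Since $\partial_v\zeta\in a_j^\perp$, we obtain
\[
B_0\,\partial_v\zeta=2P_0\dg(\eta)B_0v,
\]
where $P_0$ is the orthogonal projection onto $B_0(a_j^\perp)$. Thus, with respect to $|\cdot|_x$, the Hilbert--Schmidt norm of $\nabla\zeta(x)$ is at most $2\sqrt{\kappa_j(x)}$.

For $\|M\|_{\HS}\le1/2$ we have $|\log\det(I+M)-\tr M|\le\|M\|_{\HS}^2$. So on $\Omega_j$,
\[
\log\det\nabla\Phi_j\ge t\dv\zeta-4t^2\kappa_j\ge-t-2\varepsilon .
\]

Suppose that $x,x'\in\Omega_j$ have the same image. By \eqref{move}, $y_l(x')/y_l(x)\in[1/2,2]$ for $l\ne j$. For $z$ on the segment $[x,x']$, the norms $|\cdot|_z$ and $|\cdot|_x$ therefore agree up to a factor $2$. By the minimizing property, $\sqrt{\kappa_j(z)}\le2\sqrt{\kappa_j(x)}$. Integrating $\nabla\zeta$ along the segment gives
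\[
|x-x'|_x=t|\zeta(x)-\zeta(x')|_x\le16t\sqrt{\kappa_j(x)}\,|x-x'|_x\le\tfrac45|x-x'|_x .
\]
Hence $x=x'$.
\end{proof}

Let $\nu_t$ be the number of indices $j$ with $y_j>t$.

\begin{proposition}\label{poisson}
Let $m=o(n/\log^2n)$. Suppose that $t=t_n=O(\log n)$ and that $\lambda=ne^{-t}$ is bounded. Then, for every $f:\mathbb N_0\to[0,1]$,
\[
\E[\nu_tf(\nu_t)]=\lambda\bigl(\E f(\nu_t+1)+o(1)\bigr).
\]
\end{proposition}

\begin{proof}
Let $i$ be uniform on $\{1,\dots,N\}$ and independent of $X$. By Proposition \ref{key}, $t\rho_i\to0$ and $t^2\tau_i\to0$ in probability. By Corollary \ref{lln}, $y_i$ converges in distribution to $E$. From \eqref{Dj} and $R_j+\pi_j=y_j-\rho_j-\tau_j$ we compute
\[
\dv\zeta_j+1=\frac{\rho_j+\tau_j-\tau_jy_j+D_j\tau_j/\pi_j}{\pi_jy_j},
\qquad
|\dv\zeta_j+1|\le\frac{|\rho_j|+\tau_j(y_j+5)}{\pi_jy_j}.
\]
So we can let $\varepsilon\to0$ in Lemma \ref{map} slowly enough that $\Pro[X\in\Omega_i]\to1$. Changing variables for each $j$ and summing, we get
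\begin{equation}\label{lower}
\E[\nu_tf(\nu_t)]\ge Ne^{-t-2\varepsilon}\,\E\bigl[1_{\Omega_i}(X)f(\nu_t(\Phi_i(X)))\bigr].
\end{equation}
In particular, $\E\nu_t\ge(1-o(1))\lambda$. Conversely, for fixed $\delta>0$, at most $mt/\delta=o(n)$ indices satisfy $1-p_j>\delta/t$. Lemma \ref{marg} therefore gives $\E\nu_t\le(e^\delta+o(1))\lambda$. Thus
\begin{equation}\label{mean}
\E\nu_t=(1+o(1))\lambda .
\end{equation}

We claim that $\nu_t(\Phi_i(X))=\nu_t(X)+1$ with probability tending to one. The $i$th slack is at most $t$ before the move with probability tending to one, and exceeds $t$ afterwards. On $\Omega_i$, any other slack below $t/2$ stays below $t$. For the remaining slacks, $\sum_jQ_{lj}^2\le1$ and Lemma \ref{marg} give
\[
\E\sum_lt^2y_l^2Q_{li}^21_{\{y_l\ge t/2\}}\le\frac{t^2}N\sum_l\E[y_l^21_{\{y_l\ge t/2\}}]\le Ct^4e^{-t/2}\to0 .
\]
By \eqref{move}, their largest displacement tends to zero in probability. Finally, \eqref{mean} at the levels $t\pm\delta$ shows that some slack lies within $\delta$ of $t$ with probability at most $\lambda(e^\delta-e^{-\delta})+o(1)$. Letting $\delta\to0$ proves the claim.

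Now \eqref{lower} gives $\E[\nu_tf(\nu_t)]\ge\lambda(\E f(\nu_t+1)-o(1))$. The same bound for $1-f$, together with \eqref{mean}, gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}]
Take $t=\log n+s$. The variables $\nu_t$ are tight by \eqref{mean}. Proposition \ref{poisson} gives
\[
(r+1)\Pro[\nu_t=r+1]=e^{-s}\Pro[\nu_t=r]+o(1),\qquad r\in\mathbb N_0 .
\]
Hence every subsequential limit is Poisson with mean $e^{-s}$. For $t\ge2$, the event $\{\|y-\one\|_\infty\le t-1\}$ equals $\{\nu_t=0\}$.
\end{proof}

\subsection{Proof of the MDP and the LDP}

\begin{proof}[Proof of Theorem \ref{D}]
Put $M_n=(\|y-\one\|_\infty-\log n)/s_n$ and fix $x>0$. Take $t=\log n+1+xs_n$, so that $\lambda=e^{-1-xs_n}\to0$. Proposition \ref{poisson} with $f=1_{\{1\}}$ and \eqref{mean} show that $\Pro[\nu_t=1]\sim\E\nu_t\sim\lambda$. Thus
\begin{equation}\label{up}
\Pro[M_n>x]=\Pro[\nu_t\ge1]\sim e^{-1-xs_n}.
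\end{equation}

The function $\Lambda_n(s)=\log\Pro[\|y-\one\|_\infty\le\log n-1+s]$ is concave by the Brunn--Minkowski inequality. It tends to $-e^{-s}$ by Theorem \ref{C}. For fixed $a>0$ and large $n$, concavity gives
\[
\log\Pro[M_n\le-x]=\Lambda_n(1-xs_n)\le-(xs_n-1-a)\bigl(\Lambda_n(1-a)-\Lambda_n(-a)\bigr).
\]
The last factor tends to $e^a(1-e^{-1})$. Since $a$ is arbitrary,
\begin{equation}\label{down}
s_n^{-1}\log\Pro[M_n\le-x]\to-\infty .
\end{equation}
The upper bound for closed sets follows from \eqref{up} and \eqref{down}. By \eqref{up}, $s_n^{-1}\log\Pro[x<M_n\le x']\to-x$ whenever $0<x<x'$. This gives the lower bound for open sets.
\end{proof}

\section{Comparison with polytopes having more facets}\label{sharp}

For the first example we let one coordinate change the shape of many trapezoids while keeping their area constant to first order.

\begin{proof}[Proof of Theorem \ref{Esharp}(i)]
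We may assume $\varepsilon\le1$. Let $k=\lfloor\varepsilon n/3\rfloor>4$ and
\[
K'=\bigl\{(t,u,v)\in\R\times\R^k\times\R^k:\ |t|\le k^{-1/2},\ \ 1+2t\le u_i\le2+t,\ \ |v_i|\le u_i\ \text{ for all }i\bigr\}.
\]
This polytope has dimension $2k+1$ and at most $4k+2$ facets. Let $K$ be the product of an isotropic affine image of $K'$ and an isotropic simplex of dimension $n-2k-1$. Then $K$ is isotropic, and $m\le2k+2\le\varepsilon n$ for large $n$.

Let $(t,u,v)$ be uniform in $K'$. Given $t$, the pairs $(u_i,v_i)$ are independent and uniform in a trapezoid of area $3(1-t^2)$. Hence $t$ is symmetric, and $\sqrt k\,t$ converges in distribution to a variable $\vartheta$ with density proportional to $e^{-s^2}1_{[-1,1]}(s)$. The conditional variances of $v_i$ and $u_i$ are
\[
\alpha(t)=\frac{5+8t+5t^2}{6},\qquad \beta(t)=\frac{(1-t)^2(13+28t+13t^2)}{162(1+t)^2},
\]
and
\[
(\log\alpha\beta)'(0)=\frac85+\frac{28}{13}-4=-\frac{16}{65}.
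\]

Let $\bar u$ be the average of the $u_i$. By symmetry, the three blocks $v$, $u-\bar u\one$ and $(t,\bar u)$ are uncorrelated. On the first two, the covariance is the identity multiplied by $\E\alpha(t)$ and $\E\beta(t)$, respectively. The isotropic image $X'$ of $(t,u,v)$ therefore satisfies
\[
|X'|^2=\sum_{i=1}^k\Bigl(\frac{v_i^2}{\E\alpha(t)}+\frac{(u_i-\E[u_i\mid t])^2}{\E\beta(t)}\Bigr)+\Delta_k,\qquad \E|\Delta_k|\le3 .
\]
Here $\Delta_k$ accounts for the two-dimensional block and for replacing $\bar u$ by $\E[u_i\mid t]$.

Given $t$, the summands are independent, identically distributed and uniformly bounded. Their mean is $2-\frac{16}{65}t+O(1/k)$, and their variance converges to a constant, uniformly in $t$. By the central limit theorem, $(|X'|^2-2k-1)/\sqrt k$ converges in distribution to $-\frac{16}{65}\vartheta$ plus an independent Gaussian.

The simplex factor contributes a further independent Gaussian, by Theorem \ref{A}. Thus $(|X|^2-n)/(2\sqrt n)$, and with it $|X|-\sqrt n$, converges to
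\[
-\frac8{65}\sqrt{\frac\varepsilon3}\;\vartheta+\mathcal G,
\]
where $\mathcal G$ is Gaussian and independent of $\vartheta$. Since $\vartheta$ is bounded and not constant, this law is not Gaussian, by Cram\'er's decomposition theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Esharp}(ii)]
Let $K$ be the product of $m$ centered simplices with $d=\lceil c^{-1}\log^2m\rceil$ facets each, and let $m\to\infty$. Then $n=m(d-1)$, $N=n+m$ and $m\sim cn/\log^2n$. For $t=\log n+s$ and large $n$,
\[
\Pro[\|y-\one\|_\infty>t-1]\le\E\nu_t=N\Bigl(1-\frac td\Bigr)^{d-1}=N\exp\Bigl(-t-\frac{t^2}{2d}+o(1)\Bigr)\to e^{-s-c/2}.
\]
For large $s$ this limit is smaller than $1-\exp(-e^{-s})$.
\end{proof}

For bounded $m$, the bound in Theorem \ref{A} has the classical order $n^{-1/2}$. We do not know whether the rate $\sqrt{m/n}$ is optimal when $m\to\infty$ and $m=o(n)$, nor whether the range of $m$ in Theorem \ref{D} can be enlarged.

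\end{document}
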